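# Strong approximation of the fully functional CUSUM process up to a rotation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The null limit of the fully functional break detector of Aue, Rice and Sönmez (2018) is strengthened to a pathwise approximation of the whole CUSUM process. Under their weak dependence condition with $p\in(2,3]$ moments, the process is shown to lie within $n^{1/p-1/2}$, up to logarithms, of a randomly rotated Brownian bridge. For independent errors and linear processes this extends to $p\le4$. Nothing is assumed about the eigenvalues of the long-run covariance operator, the constants are absolute, and a break of any size and date may be present. Lower bounds show that the exponent is optimal, that no number of moments improves on $n^{-1/4}$, and that no rate holds without the rotation. Fully functional statistics are invariant under rotations, so the approximation applies to them directly.

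## 1 Introduction

The subject of this paper is the accuracy of the Gaussian approximation behind structural break analysis for functional time series. Aue et al. (2018) test for a break in the mean function with the largest norm of the functional CUSUM process. Their main theorem gives the limit in distribution of this detector under the null hypothesis. The same limit was found by Sharipov et al. (2016) under a different dependence condition.

Such results rest on weak invariance principles, for example those of Berkes et al. (2013) and Jirak (2013). Later work has enlarged the class of detectors. Boniece et al. (2023) used weights in time, Kutta et al. (2025) scanned over many scales, Kirch et al. (2026) weighted by the covariance operator, and Bücher and Decker (2026) treated many functional series at once. For scalar data, a wide range of detectors can be handled with a single tool. This is the strong approximation of Komlós et al. (1975, 1976), which places the partial sums within $n^{1/p}$ of a Brownian motion and was extended to time series by Berkes et al. (2014). Boniece et al. (2023) point out the lack of such a tool for functional time series.

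The obstacle is the infinite dimension. General almost sure invariance principles, such as that of Cuny (2017), have error $o(\sqrt{n\log\log n})$. The polynomial rates of Götze and Zaitsev (2011) and Lu et al. (2022) depend on the decay of the eigenvalues, and those of Mies and Steland (2023) on a finite dimension. Some restriction of this kind is unavoidable, even for bounded independent curves.

The purpose of this paper is to show that the obstacle disappears if the Brownian motion may be rotated. A fully functional statistic depends on the data only through inner products and is not changed by a rotation. With this freedom, the scalar rate $n^{1/p}$ is recovered up to logarithms, for every covariance operator, in the ranges of $p$ given in the abstract. In contrast to the scalar case, the best possible rate stops improving at $p=4$.

The proof draws on several earlier ideas. The closest in spirit is the theorem of Kabluchko and Marynych (2024) that high-dimensional random walks approach a deterministic curve, the Wiener spiral, up to isometry. A quantitative version is proved here for the directions of small variance. For the other directions, the dyadic scheme of Komlós et al. is combined with the exchangeable pair representation of score functions in Bonis (2020), and with the idea of Zhai (2018) that summands already made Gaussian can smooth the remaining ones. The approximation up to a rotation and its optimal rate appear to be new.

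Section 2 states the results and Section 3 concludes. All proofs are in the Appendix.

## 2 Main results

Let $H=L^2[0,1]$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. For a random variable or vector $Y$, write $\|Y\|_r=(\mathbb E\|Y\|^r)^{1/r}$. The observations follow the model
$$X_i=\mu+\delta\,\mathbb 1\{i>k^*\}+\varepsilon_i,\qquad i=1,\dots,n,\tag{2.1}$$
and the null hypothesis is $H_0\colon\delta=0$. The condition on the errors is that of Aue et al. (2018) and goes back to Hörmann and Kokoszka (2010).

**Assumption 2.1.** The errors are centered and of the form $\varepsilon_i=g(\epsilon_i,\epsilon_{i-1},\dots)$, with $g$ measurable and $(\epsilon_i)$ independent and identically distributed (iid). For some $p>2$,
$$\Theta_p=\sum_{\ell=0}^\infty\nu(\ell)<\infty,\qquad \nu(\ell)=\|\varepsilon_0-\varepsilon_{0,\ell}\|_p,$$
where $\varepsilon_{0,\ell}$ is obtained from $\varepsilon_0$ by replacing the $\epsilon_j$, $j\le-\ell$, with independent copies.

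The errors are called *linear* if $\varepsilon_i=\sum_{j\ge0}f_j(\epsilon_{i-j})$ in $L^p$, with centered terms. This covers iid errors and causal functional ARMA processes with iid innovations. Put
$$S_k=\sum_{i=1}^k\varepsilon_i,\qquad S^0_{n,k}=\frac1{\sqrt n}\Big(\sum_{i=1}^kX_i-\frac kn\sum_{i=1}^nX_i\Big),\qquad T_n=\max_{k\le n}\|S^0_{n,k}\|^2 .$$

Let $C_\varepsilon$ be the long-run covariance operator of the errors, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Throughout, $W$ is an $H$-valued Brownian motion with covariance $C_\varepsilon$, and $\Gamma^0(x)=n^{-1/2}(W(nx)-xW(n))$. Theorem 2.1 of Aue et al. (2018) says that, under $H_0$,
$$T_n\xrightarrow{\mathcal D}T=\sup_{0\le x\le1}\|\Gamma^0(x)\|^2=\sup_{0\le x\le1}\sum_{\ell=1}^\infty\lambda_\ell B_\ell^2(x),\tag{2.2}$$
where the $B_\ell$ are independent standard Brownian bridges.

### 2.1 Strong approximation of the structural break detector

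A *rotation* means a linear isometry of $H$ onto itself. For a random rotation $U$, let
$$\mathcal R_n(W,U)=\max_{1\le k\le n}\|S_k-UW(k)\|.$$

**Theorem 2.1.** *There are absolute constants $K$ and $c$ with the following property. Let Assumption 2.1 hold with $p\le3$, or with $p\le4$ if the errors are linear. Let $n\ge3$ and let $F\subset H$ be a finite-dimensional subspace. Then, on an extension of the probability space, there are a Brownian motion $W$ and a random rotation $U$, equal to the identity on $F$, such that*
$$\|\mathcal R_n(W,U)\|_2\le K\,\Theta_p\sqrt{1+\dim F}\;n^{1/p}(\log n)^c .$$

Assumption 2.1 for one $p$ implies it for every smaller $p>2$. The theorem therefore gives a polynomial rate for every process covered by (2.2). The rotation depends on $n$, on the errors and on $W$, so $UW$ need not be Gaussian. It does, however, have the same inner products as $W$.

**Corollary 2.1.** *Under model (2.1) and the conditions of Theorem 2.1, for every $\delta$ and $k^*$ there are $W$ and $U$ such that*
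$$\Big\|\max_{k\le n}\big\|S^0_{n,k}-U\big(\Gamma^0(k/n)+\mathbb ES^0_{n,k}\big)\big\|\Big\|_2\le K\Theta_p\,n^{1/p-1/2}(\log n)^c .$$
*Under $H_0$, the same bound holds for $\|T_n^{1/2}-T^{1/2}\|_2$.*

This contains (2.2). It also covers, on one probability space, every rotation invariant Lipschitz functional of the CUSUM process. Since the bound involves the errors only through $\Theta_p$, their law may change with $n$.

The rate also allows statistics that are out of reach of weak convergence. For $0\le j<k\le n$ with $h=(k-j)/n<1$, let
$$Z_{j,k}=\frac{S^0_{n,k}-S^0_{n,j}}{\sqrt{h(1-h)}},\qquad Z^*_{j,k}=\frac{\Gamma^0(k/n)-\Gamma^0(j/n)}{\sqrt{h(1-h)}} .$$

**Corollary 2.2.** *Let $H_0$ and the conditions of Theorem 2.1 hold for a fixed error process with $\lambda_1>0$. If $m_n\ge n^{2/p}(\log n)^{2c+4}$, then*
$$\sup_{(b_{j,k})}\Big|\mathbb P\big(\|Z_{j,k}\|^2\le b_{j,k}\text{ for all }j,k\big)-\mathbb P\big(\|Z^*_{j,k}\|^2\le b_{j,k}\text{ for all }j,k\big)\Big|\to0,$$
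*where the pairs satisfy $m_n\le k-j\le n-m_n$ and the supremum is over all arrays of thresholds.*

Moving sum and multiscale detectors on these windows can thus be calibrated from the Gaussian model, whatever their weights.

### 2.2 Optimality of the approximation

Independent errors have $\Theta_p\le2\|\varepsilon_0\|_p$. In the next result, $W$ and $U$ may be coupled with the errors in any way.

**Theorem 2.2.** *(a) There is an absolute constant $c_0>0$ such that, for every $p>2$ and all large $n$, some centered iid errors with $\|\varepsilon_0\|_p\le1$ satisfy*
$$\mathbb P\big(\mathcal R_n(W,U)\ge c_0\,n^{1/\min\{p,4\}}\big)\ge\tfrac12\qquad\text{for all }W,U.$$
*For $p\le4$ they can be chosen so that also $\|T_n^{1/2}-T^{1/2}\|_2\ge c_0n^{1/p-1/2}$ under $H_0$, for all $W$.*

*(b) For every sequence $\eta_n\to0$ there is one sequence of centered iid errors with $\|\varepsilon_0\|\le1$ for which each of the following holds for infinitely many $n$:*
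$$\mathbb P\big(\mathcal R_n(W,U)\ge\eta_nn^{1/4}\big)\ge\tfrac12\qquad\text{for all }W,U,\tag{2.3}$$
$$\mathbb P\big(\|S_n-W(n)\|\ge\eta_nn^{1/2}\big)\ge\tfrac12\qquad\text{for all }W.\tag{2.4}$$

For iid and linear errors, the optimal rate is therefore $n^{1/\min\{p,4\}}$ up to logarithms, for every $p>2$. Statement (2.4) shows that the rotation cannot be dropped. It is the familiar lattice obstruction, used for example by Zhai (2018), and is included for comparison with (2.3).

### 2.3 Comparison with truncation of the spectrum

The usual route to a strong approximation in $H$ couples the directions with eigenvalue above a threshold $\lambda$ and discards the rest. Discarding costs $(n\sum_{\lambda_\ell\le\lambda}\lambda_\ell)^{1/2}$, and the sum may tend to zero arbitrarily slowly.

Here the remaining directions are kept. In them, both the data and the Brownian motion are close to isometric copies of the same deterministic curve. Rotating one copy onto the other leaves an error of about $\sqrt{n\lambda}$. For bounded iid errors, the leading directions are coupled with an error of about $(\mathbb E\|\varepsilon_0\|^4/\lambda)^{1/2}$. Balancing the two gives $(n\mathbb E\|\varepsilon_0\|^4)^{1/4}$, in which the spectrum no longer appears.

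## 3 Conclusions

The weak limit of the fully functional detector has been replaced by a pathwise approximation of the CUSUM process, under the same assumption and with or without a break. The exponent is optimal for $p\le3$ in general and for all $p$ in the linear case.

Two points are not settled. The power of the logarithm has not been optimized. For nonlinear errors with $p>3$, a gap remains between the upper bound $n^{1/3}$ and the lower bound $n^{1/\min\{p,4\}}$.

## Appendix: Proofs

### A.1 Notation and tools

Fix $n\ge3$, put $q=2+\log n$, and let $N\le2n$ be a power of two. Constants $K$ and $c$ are absolute and may change from line to line. The notation $a\lesssim b$ means $a\le Kq^cb$.

For $r\ge q$, the $L^r$ norm of a maximum of at most $2n$ variables is at most $e$ times their largest $L^r$ norm. Couplings are glued along common marginals by regular conditional distributions. Both facts are used without comment. The Wasserstein distance of order $q$ is denoted by $\mathcal W_q$.

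Three known inequalities are needed. For Hilbert space valued martingale differences $d_i$ and $r\ge2$, Theorem 4.1 of Pinelis (1994) gives
$$\Big\|\max_k\Big\|\sum_{i\le k}d_i\Big\|\Big\|_r\le Kr\Big(\Big\|\Big(\sum_i\mathbb E_{i-1}\|d_i\|^2\Big)^{1/2}\Big\|_r+\big\|\max_i\|d_i\|\big\|_r\Big).\tag{A.1}$$
For independent positive semidefinite random matrices $A_i$ of order at most $2n$, Theorem A.1 of Chen et al. (2012) gives
$$\Big\|\,\Big\|\sum_iA_i\Big\|_{\rm op}\Big\|_q\lesssim\Big\|\sum_i\mathbb EA_i\Big\|_{\rm op}+\big\|\max_i\|A_i\|_{\rm op}\big\|_q.\tag{A.2}$$
If a vector valued function $f$ of a Gaussian vector has Hermite components $f_0,f_1,\dots$, then Nelson's hypercontractivity gives
$$\|f\|_r^2\le\sum_kr^k\|f_k\|_2^2,\qquad r\ge2.\tag{A.3}$$
The vector valued form follows from the scalar one by positivity of the Ornstein–Uhlenbeck semigroup. In particular, $\|G\|_r\le\sqrt r\|G\|_2$ for centered Gaussian $G$.

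Finally, let $y_1,\dots,y_M$ be vectors, with $M$ a power of two. For a dyadic interval $I$ of indices with halves $I'$ and $I''$, put $\Sigma_I=\sum_{i\in I}y_i$ and $\Lambda_I=\Sigma_{I'}-\Sigma_{I''}$. With $\Sigma$ the total sum, the Haar expansion reads
$$\sum_{i\le k}y_i=\frac kM\Sigma+\sum_Ic_{I,k}\Lambda_I,\qquad 0\le c_{I,k}\le\tfrac12 .\tag{A.4}$$
The coefficients are deterministic and vanish unless $I$ contains both $k$ and $k+1$. At most one interval of each length contributes.

### A.2 The directions of large variance

In this subsection $Y_1,Y_2,\dots$ are centered iid vectors in $\mathbb R^d$ with invertible covariance $C$ and $\|Y_1\|\le\beta$. Let $(Y_i')$ be an independent copy of the sequence, and put
$$V_i=Y_i'-Y_i,\qquad\kappa^2=\mathbb E\big[\|V_1\|^2\|C^{-1/2}V_1\|^2\big].$$
The proof of the first lemma follows the approach of Bonis (2020).

**Lemma A.1.** *Let $L\le2n$, let $S=Y_1+\dots+Y_L$, and let $G\sim N(0,LC)$ be independent of $S$. Then*
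$$\|\mathbb E[S-G\mid S+G]\|_q\lesssim\kappa+\beta.$$

*Proof.* Write $G=(LC)^{1/2}Z$, with $Z$ standard normal and independent of all $Y_i,Y_i'$. Put
$$w_i=(LC)^{-1/2}V_i,\qquad\chi_i=\mathbb 1\{\|w_i\|^2\le1/q\},\qquad\mathcal E(w)=e^{\langle w,Z\rangle-\|w\|^2/2}.$$
Then $L\,\mathbb E[\|V_1\|^2\|w_1\|^2]=\kappa^2$. For bounded measurable $f$, exchanging $Y_i$ with $Y_i'$ and then shifting $Z$ gives
$$\mathbb E[\chi_iV_if(S+G)]=-\mathbb E[\chi_iV_if(S+G+V_i)]=-\mathbb E[\chi_iV_i\mathcal E(w_i)f(S+G)].$$
With $\zeta_i=\chi_iV_i(\mathcal E(w_i)-1)$, this says that $\mathbb E[\chi_iV_i+\zeta_i/2\mid S+G]=0$. Also $\mathbb E[\sum_iV_i\mid S+G]=-\mathbb E[S\mid S+G]$. Hence
$$\mathbb E[S-G\mid S+G]=\mathbb E\big[R_1+\tfrac12R_2+\tfrac12R_3\mid S+G\big],$$
where
$$R_1=-\sum_i(1-\chi_i)V_i,\qquad R_2=\sum_i\big(\zeta_i-\mathbb E[\zeta_i\mid Z]\big),\qquad R_3=L\,\mathbb E[\zeta_1\mid Z]-2G.$$

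The terms of $R_1$ are independent, symmetric and bounded by $2\beta$. Their second moments sum to at most $q\kappa^2$. So $\|R_1\|_q\lesssim\kappa+\beta$ by (A.1).

For fixed $w$ with $\|w\|^2\le1/q$, (A.3) gives $\|\mathcal E(w)-1\|_q^2\le e^{q\|w\|^2}-1\le2q\|w\|^2$. Thus $\|\zeta_1\|_q\le K\beta$, and Minkowski's inequality gives
$$\big\|L\,\mathbb E[\|\zeta_1\|^2\mid Z]\big\|_{q/2}\le2q\kappa^2 .$$
The $\zeta_i$ are independent given $Z$, so (A.1) yields $\|R_2\|_q\lesssim\kappa+\beta$.

The vector $w_1$ has covariance $(2/L)\,\mathrm{Id}$. By Bessel's inequality, $\|\mathbb E[\Phi\otimes w_1]\|^2\le(2/L)\mathbb E\|\Phi\|^2$ for every random tensor $\Phi$. Now $R_3$ is a centered function of $Z$, and $2G=L\,\mathbb E[V_1\langle w_1,Z\rangle\mid Z]$. Its first Hermite component therefore has squared $L^2$ norm
$$L^2\|\mathbb E[(1-\chi_1)V_1\otimes w_1]\|^2\le2L\,\mathbb E[(1-\chi_1)\|V_1\|^2]\le2q\kappa^2 .$$
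For $k\ge2$, the $k$th component has squared norm
$$\frac{L^2}{k!}\|\mathbb E[\chi_1V_1\otimes w_1^{\otimes k}]\|^2\le\frac{2L}{k!}\mathbb E\big[\chi_1\|V_1\|^2\|w_1\|^{2k-2}\big]\le\frac{2q^{2-k}\kappa^2}{k!}.$$
By (A.3), $\|R_3\|_q\le Kq\kappa$. ∎

The next lemma is a standard transport–information inequality; compare Otto and Villani (2000).

**Lemma A.2.** *Let $\xi\in L^q$ have a smooth positive density $f$ on $\mathbb R^d$, with $\nabla\log f$ Lipschitz. For every positive definite matrix $A$,*
$$\mathcal W_q\big(\mathcal L(\xi),N(0,A)\big)\le\|\xi+A\nabla\log f(\xi)\|_q .$$

*Proof.* Drive the diffusions
$$d\xi_t=A\nabla\log f(\xi_t)\,dt+\sqrt{2A}\,dB_t,\qquad d\xi_t'=-\xi_t'\,dt+\sqrt{2A}\,dB_t$$
with the same standard Brownian motion, and start them in their invariant laws $f$ and $N(0,A)$. Then
$$\xi_t-\xi_t'=e^{-t}(\xi_0-\xi_0')+\int_0^te^{s-t}\big(\xi_s+A\nabla\log f(\xi_s)\big)\,ds .$$
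Take $L^q$ norms and let $t\to\infty$. ∎

In the next two statements, sequences are compared in the metric $\max_k\|\sum_{i\le k}(y_i-y_i')\|$, and $\mathcal W_q$ refers to this metric. The $G_i$ are iid $N(0,C)$ and independent of the $Y_i$.

**Lemma A.3.** *If $M\le2n$ is a power of two, the $\mathcal W_q$ distance between $(Y_i+G_i)_{i\le M}$ and $M$ iid $N(0,2C)$ vectors is $\lesssim\kappa+\beta$.*

*Proof.* Let $f_L$ be the density of $S+G$ in Lemma A.1. Differentiation gives
$$\nabla\log f_L(x)=-(LC)^{-1}\mathbb E[G\mid S+G=x].$$
Since $S$ is bounded, this gradient is Lipschitz and $f_L$ has Gaussian tails. Moreover,
$$\rho_L(x):=x+2LC\,\nabla\log f_L(x)=\mathbb E[S-G\mid S+G=x].$$

Use the notation of (A.4) for $y_i=Y_i+G_i$. By Lemmas A.1 and A.2, the total sum $\Sigma$ can be coupled with $\Sigma^*\sim N(0,2MC)$ so that $\|\Sigma-\Sigma^*\|_q\lesssim\kappa+\beta$.

If $|I|=2L$, the density of $\Lambda_I$ given $\Sigma_I=t$ is proportional to
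$$z\mapsto f_L\big((t+z)/2\big)\,f_L\big((t-z)/2\big).$$
For this density and $A=4LC$, the vector on the right of Lemma A.2 equals $\rho_L(\Sigma_{I'})-\rho_L(\Sigma_{I''})$. Choose an optimal coupling of this conditional law with $N(0,4LC)$, measurably in $t$ (Villani, 2009, Corollary 5.22).

Now generate pairs $(\Lambda_I,\Lambda_I^*)$ from long intervals to short ones. Given all earlier levels, draw the pairs of one level independently from these couplings. The unstarred variables have the correct joint law, because disjoint blocks are independent. The conditional law of each $\Lambda_I^*$ is the fixed law $N(0,2|I|C)$, so the starred variables are independent. They are therefore the Haar coefficients of an iid $N(0,2C)$ sequence.

By Lemmas A.1 and A.2, $\|\Lambda_I-\Lambda_I^*\|_q\lesssim\kappa+\beta$ for every $I$. Take the maximum within each level and sum over the $\log_2M$ levels in (A.4). ∎

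**Proposition A.1.** *The $\mathcal W_q$ distance between $(Y_i)_{i\le N}$ and $(G_i)_{i\le N}$ is $\lesssim\kappa+\beta$.*

*Proof.* Write $N=2^J$. For $0\le j\le J$, let $\mathcal A_j$ be the set of multiples of $2^{J-j}$ in $\{1,\dots,N\}$. The $j$th hybrid sequence has terms $G_i$ for $i\in\mathcal A_j$ and $Y_i$ otherwise. Hybrid $0$ differs from $(Y_i)$ in one term, at cost $\lesssim\beta$. Hybrid $J$ is $(G_i)$.

To compare hybrids $j$ and $j+1$, keep the terms outside $\mathcal A_{j+1}$ equal. Pair each $i\in\mathcal A_{j+1}\setminus\mathcal A_j$ with $i+2^{J-j-1}\in\mathcal A_j$. The $2^j$ pair sums are iid. They are distributed as $Y_1+G_1$ in hybrid $j$ and as $N(0,2C)$ in hybrid $j+1$.

Couple the pair sums by Lemma A.3, and recover the individual terms from their conditional laws. Every partial sum splits at most one pair, and the unmatched terms add an error $\lesssim\beta$ in $L^q$. Consecutive hybrids are thus at distance $\lesssim\kappa+\beta$. Sum over the $J\le2q$ steps. ∎

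### A.3 The directions of small variance

In this subsection $Y_1,\dots,Y_N$ are centered iid elements of an infinite-dimensional separable Hilbert space, and $v=\mathbb E\|Y_1\|^2$. It is assumed that, for some $\Delta>0$,
$$N\|\mathrm{Cov}(Y_1)\|_{\rm op}\le\Delta^2,\qquad N\,\mathbb E\|Y_1\|^4\le3\Delta^4,\qquad\|Y_1\|_{2q}\le\sqrt{2q}\,\Delta .\tag{A.5}$$
By (A.1), for $L\le N$,
$$\Big\|\max_{k\le L}\Big\|\sum_{i\le k}Y_i\Big\|\Big\|_{2q}\lesssim\sqrt{Lv}+\Delta.\tag{A.6}$$

**Lemma A.4.** *Let $L$ divide $N$ and suppose that $s=\sqrt{Lv}\ge\Delta$. Let $\mathcal K_L$ be the Gram matrix of the sums $A_1,\dots,A_{N/L}$ over consecutive blocks of length $L$. Then*
$$\big\|\,\|\mathcal K_L-s^2\mathrm{Id}\|_{\rm op}\big\|_q\lesssim s\Delta .$$

*Proof.* Denote the left side by $x$. It is finite by (A.5). For the diagonal, write
$$\|A_1\|^2-s^2=\sum_{i\le L}(\|Y_i\|^2-v)+2\sum_{i\le L}\Big\langle\sum_{j<i}Y_j,Y_i\Big\rangle .$$
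The first sum has $L^q$ norm $\lesssim\Delta^2$, by (A.1) and (A.5). The second is a martingale whose conditional variances sum to at most $\Delta^2\max_{k\le L}\|\sum_{j\le k}Y_j\|^2$. By (A.1), (A.6) and the Cauchy–Schwarz inequality, its $L^q$ norm is $\lesssim s\Delta$. The diagonal thus contributes $\lesssim s\Delta$ to $x$.

The off-diagonal part is handled by decoupling, as in Vershynin (2012). It equals four times the average, over all index sets $\sigma$, of the matrix that keeps only the entries in $\sigma\times\sigma^c$.

Fix $\sigma$ and condition on $(A_i)_{i\in\sigma}$. Let $P$ be the projection onto their span, which has rank at most $N/L$. Let $\mathcal K_\sigma$ be their Gram matrix. The $\sigma\times\sigma^c$ submatrix has operator norm at most
$$\|\mathcal K_\sigma\|_{\rm op}^{1/2}\,\Big\|\sum_{i\notin\sigma}PA_i\otimes PA_i\Big\|_{\rm op}^{1/2}.$$
By (A.5), the conditional mean of the sum has operator norm at most $\Delta^2$. For $i\notin\sigma$, conditionally,
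$$\mathbb E\|PA_i\|^2\le L\cdot\frac NL\cdot\frac{\Delta^2}N=\Delta^2,$$
and so $\|PA_i\|_{2q}\lesssim\Delta$ by (A.1). By (A.2), the second factor has conditional $L^q$ norm $\lesssim\Delta$. The first factor has $L^q$ norm at most $(s^2+x)^{1/2}$.

Altogether $x\lesssim s\Delta+\Delta\sqrt x$. This gives $x\lesssim s\Delta+\Delta^2\le2s\Delta$. ∎

**Proposition A.2.** *Under (A.5) there are an integer $M\ge0$ and numbers $x_{k,r}$, depending only on $N$, $v$ and $\Delta$, and random orthonormal vectors $e_1,\dots,e_M$, such that*
$$\Big\|\max_{k\le N}\Big\|\sum_{i\le k}Y_i-\sum_{r\le M}x_{k,r}e_r\Big\|\Big\|_q\lesssim\Delta .$$

*Proof.* If $Nv<\Delta^2$, take $M=0$ and use (A.6). Otherwise let $L_0$ be the least power of two with $L_0v\ge\Delta^2$, and put $M=N/L_0$. Either $L_0=1$ or $L_0v<2\Delta^2$. By (A.6), it therefore suffices to treat multiples $k$ of $L_0$. For these, (A.4) involves only intervals with $|I|\ge2L_0$.

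List $\Sigma/\sqrt N$ and the corresponding vectors $\Lambda_I/\sqrt{|I|}$ as $\xi_1,\dots,\xi_M$, from long intervals to short ones. Let $e_1,\dots,e_M$ be their Gram–Schmidt orthonormalization. If a residual vanishes, use instead the first nonzero residual of a fixed basis.

Let $L\in[L_0,N]$ be a power of two. The first $N/L$ vectors $\xi_r$ are obtained from the $A_i/\sqrt L$ by an orthogonal matrix. Their Gram matrix is thus within $\tau_Lv$ of $v\,\mathrm{Id}$ in operator norm, where, by Lemma A.4,
$$\tau_L=\frac{\|\mathcal K_L-Lv\,\mathrm{Id}\|_{\rm op}}{Lv},\qquad\|\tau_L\|_q\lesssim\frac\Delta{\sqrt{Lv}} .$$
It follows that
$$\|\xi_r-\sqrt v\,e_r\|\le K\tau_L\sqrt v,\qquad r\le N/L.\tag{A.7}$$
Indeed, if $\tau_L\le1/2$, the projection of $\xi_r$ onto the span of its predecessors has squared norm at most $(\tau_Lv)^2/(v/2)$. The squared norm of the residual then differs from $v$ by at most $2\tau_Lv$, which gives (A.7). If $\tau_L>1/2$, (A.7) follows from $\|\xi_r\|^2\le(1+\tau_L)v$.

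Define $x_{k,r}$ by replacing each $\xi_r$ with $\sqrt v\,e_r$ in (A.4). By (A.7), intervals of length $2L$ cause an error of at most $K\tau_L\sqrt{Lv}$, uniformly in $k$. The total sum causes an error of at most $K\tau_N\sqrt{Nv}$. There are at most $Kq$ such terms, and each has $L^q$ norm $\lesssim\Delta$. ∎

### A.4 Proof of Theorem 2.1

**Proposition A.3.** *Let $Y_1,\dots,Y_N$ be centered iid elements of $H$ with $\|Y_1\|\le\Delta$ and $N\mathbb E\|Y_1\|^4\le\Delta^4$. There are centered iid Gaussian $G_i$ with the same covariance, and a random rotation $U$ equal to the identity on $F$, such that*
$$\Big\|\max_{k\le N}\Big\|\sum_{i\le k}(Y_i-UG_i)\Big\|\Big\|_q\lesssim\sqrt{1+\dim F}\,\Delta .$$

*Proof.* Put $\lambda=\Delta^2/N$. Let $H_1$ be spanned by the eigenvectors of $\mathrm{Cov}(Y_1)$ with eigenvalue above $\lambda$. Let $H_2$ be the projection of $F$ onto $H_1^\perp$, and let $H_3=(H_1\oplus H_2)^\perp$. Then $F\subset H_1\oplus H_2$, and $H_3$ is infinite-dimensional.

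The components in $H_1$ satisfy $\kappa^2\le16\,\mathbb E\|Y_1\|^4/\lambda\le16\Delta^2$. Couple them with Gaussian vectors by Proposition A.1. Draw the Gaussian components in $H_1^\perp$ independently. The resulting $G_i$ have the correct law, since $H_1$ is a spectral subspace.

In $H_2$, each summand has second moment at most $\lambda\dim F$. By (A.1), the maximal partial sums of both sequences are $\lesssim\sqrt{1+\dim F}\,\Delta$ there.

In $H_3$, both sequences satisfy (A.5) with the same $v$. For the Gaussian one this uses $\mathbb E\|G_1\|^4\le3(\mathbb E\|Y_1\|^2)^2$. Proposition A.2 gives orthonormal systems $(e_r)$ for the $Y_i$ and $(e_r')$ for the $G_i$, with the same coefficients $x_{k,r}$.

Let $U_0=\mathrm{Id}$. Obtain $U_r$ by following $U_{r-1}$ with the reflection that exchanges $U_{r-1}e_r'$ and $e_r$, or with the identity if these agree. This reflection fixes $e_1,\dots,e_{r-1}$ and $H_3^\perp$. Hence $U=U_M$ is measurable, is the identity on $H_1\oplus H_2$, and maps each $e_r'$ to $e_r$. Adding the errors in the three subspaces proves the claim. ∎

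*Proof of Theorem 2.1.* By scaling, assume $\Theta_p=1$. Put $\beta=n^{1/p}$ and $\mathcal F_k=\sigma(\epsilon_j\colon j\le k)$. Let $\mathbb E^j\varepsilon_i=\mathbb E[\varepsilon_i\mid\epsilon_i,\dots,\epsilon_{i-j+1}]$. Jensen's inequality gives
$$\|\mathbb E[\varepsilon_j\mid\mathcal F_0]\|_p\le\nu(j),\qquad\|\varepsilon_i-\mathbb E^j\varepsilon_i\|_p\le\nu(j),\qquad j\ge0.$$
Following Gordin (1969), put $Q_k=\sum_{i>k}\mathbb E[\varepsilon_i\mid\mathcal F_k]$ and $D_k=\varepsilon_k+Q_k-Q_{k-1}$. The $D_k$ are stationary martingale differences, and
$$S_k=\sum_{i\le k}D_i+Q_0-Q_k,\qquad\|Q_k\|_p\le1,\qquad\|D_k\|_p\le3.\tag{A.8}$$
In particular, $\mathrm{Cov}(D_1)=\lim_k\mathrm{Cov}(S_k)/k=C_\varepsilon$.

Let $\psi(x)=x^4/(1+x^2)$ for $x\ge0$. This function is convex and increasing. It lies between $\frac12\min\{x^2,x^4\}$ and $\min\{x^2,x^4\}$, and $\psi(ax)\le a^4\psi(x)$ for $a\ge1$.

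Take $\ell=1$ in the linear case and $\ell=\lceil n^{1-2/p}\rceil$ otherwise. Let $N$ be the least power of two with $N\ell\ge n$. Steps 1 and 2 construct centered iid $Y_1,\dots,Y_N$ such that
$$\Big\|\max_{k\le n}\Big\|S_k-\sum_{r\le k/\ell}Y_r\Big\|\Big\|_2\le K\beta,\qquad N\,\mathbb E\psi\Big(\frac{\|Y_1\|}\beta\Big)\le K,\qquad N\Big\|Y_1-\sum_{i\le\ell}D_i\Big\|_2^2\le K\beta^2.\tag{A.9}$$

*Step 1: linear errors.* Here $D_k=\sum_jf_j(\epsilon_k)$ is an iid sequence. Take $Y_k=D_k$. Then (A.9) follows from (A.8), from $\|\max_{k\le n}\|Q_k\|\|_p\le K\beta$, and from $\psi(x)\le x^p$.

*Step 2: general errors, $p\le3$.* The choice of $\ell$ gives
$$N\le2\beta^2,\qquad N\ell\le2\beta^p,\qquad N\ell^2\le4\beta^4,\tag{A.10}$$
where the last bound uses $p\le3$. It is first shown that
$$N\,\mathbb E\psi(\omega/\beta)\le K,\qquad\omega=\max_{k\le\ell}\|S_k\|.\tag{A.11}$$

Suppose for the moment that the summands are centered and iid with unit $L^p$ norm. Truncate them at $\beta$ and center both parts. By (A.1) and Doob's inequality, $\omega\le\omega'+\omega''$ with
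$$\mathbb E\omega'^4\le K(\ell^2+\ell\beta^{4-p}),\qquad\mathbb E\omega''^2\le K\ell\beta^{2-p}.$$
In this case (A.11) follows from (A.10).

In general, write $\varepsilon_i=\sum_{s\ge0}\varepsilon_i^{(s)}$, where $\varepsilon_i^{(0)}=\mathbb E^1\varepsilon_i$ and $\varepsilon_i^{(s)}=(\mathbb E^{2^s}-\mathbb E^{2^{s-1}})\varepsilon_i$ for $s\ge1$. Put $a_s=\|\varepsilon_0^{(s)}\|_p$. Then $a_0\le1$, and $a_s\le2\nu(j)$ for $s\ge1$ and every $j\le2^{s-1}$. Hence $\sum_s2^sa_s\le K$.

Along each residue class modulo $2^s$, the $\varepsilon_i^{(s)}$ are centered and iid. So $\omega$ is at most a weighted sum of maxima of the kind just treated, with total weight $\sum_s2^sa_s$. Convexity of $\psi$ gives (A.11).

Let $A_r=S_{r\ell}-S_{(r-1)\ell}$ and
$$Y_r=\mathbb E[A_r\mid\epsilon_{(r-1)\ell+1},\dots,\epsilon_{r\ell}].$$
The $Y_r$ are centered and iid, and $\|A_r-Y_r\|_2\le\sum_j\nu(j)=1$. The second bound in (A.9) follows from (A.11) and Jensen's inequality. The third follows from (A.8) and $N\le2\beta^2$.

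For the first bound, note that $(A_r-Y_r)$ is stationary and adapted to $(\mathcal F_{r\ell})$, with
$$\sum_{r\ge1}\|\mathbb E[A_r-Y_r\mid\mathcal F_0]\|_2=\sum_{r\ge1}\|\mathbb E[A_r\mid\mathcal F_0]\|_2\le1.$$
This sequence therefore has a decomposition like (A.8) in $L^2$. By Doob's inequality, its largest partial sum has $L^2$ norm at most $K\sqrt N\le K\beta$. The incomplete blocks contribute a maximum of $N$ copies of $\omega$, whose second moment is at most $\beta^2(1+2N\mathbb E\psi(\omega/\beta))$. This proves (A.9).

*Step 3: the coupling.* Let $\bar Y_r$ be $Y_r\mathbb 1\{\|Y_r\|\le\beta\}$ minus its mean. By (A.9),
$$\|\bar Y_1\|\le2\beta,\qquad N\mathbb E\|\bar Y_1\|^4\le K\beta^4,\qquad N\|Y_1-\bar Y_1\|_2^2\le K\beta^2.$$
By Doob's inequality, replacing $Y_r$ with $\bar Y_r$ costs $K\beta$ in $L^2$. Apply Proposition A.3 to the $\bar Y_r$ with $\Delta=K\beta$. This gives Gaussian vectors $\bar G_r$ and the rotation $U$.

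Extend the $\bar G_r$ to iid centered Gaussian pairs $(\bar G_r,G_r)$ with the covariance of $(\bar Y_1,\sum_{i\le\ell}D_i)$. Then $G_r\sim N(0,\ell C_\varepsilon)$ and $N\|G_1-\bar G_1\|_2^2\le K\beta^2$. Since $U$ is an isometry, replacing $\bar G_r$ with $G_r$ costs another $K\beta$.

Finally, choose a Brownian motion with $W(r\ell)=G_1+\dots+G_r$. Its largest oscillation over a block is $\lesssim\sqrt\ell\le K\beta$ in $L^q$. Adding all errors proves the theorem. ∎

### A.5 Proofs of the corollaries

*Proof of Corollary 2.1.* Apply Theorem 2.1 with $F$ the span of $\delta$. Then $U$ fixes $\mathbb ES^0_{n,k}$, so the maximum in the statement is at most $2n^{-1/2}\mathcal R_n(W,U)$. For the second claim, use $\|U\Gamma^0(x)\|=\|\Gamma^0(x)\|$. The largest oscillation of $\Gamma^0$ between grid points has $L^2$ norm at most $K(\operatorname{tr}(C_\varepsilon)\log n/n)^{1/2}$, and $\operatorname{tr}(C_\varepsilon)\le9\Theta_p^2$ by (A.8). ∎

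*Proof of Corollary 2.2.* Under the coupling of Theorem 2.1,
$$\max_{j,k}\big|\|Z_{j,k}\|-\|Z^*_{j,k}\|\big|\le K\mathcal R_n(W,U)/\sqrt{m_n}=O_P((\log n)^{-2}).$$
Each $Z^*_{j,k}$ is $N(0,C_\varepsilon)$, so $\max_{j,k}\|Z^*_{j,k}\|=O_P(\sqrt{\log n})$. With probability tending to one, all squared norms therefore differ by at most $\eta=(\log n)^{-5/4}$.

Condition on the components of $W$ orthogonal to the first eigenfunction. Up to a null set, the Gaussian event then has the form $|g_{j,k}|\le u_{j,k}$ for all $j,k$, with jointly Gaussian standard normal $g_{j,k}$ and $u_{j,k}\ge0$. Changing every $b_{j,k}$ by $\eta$ changes every $u_{j,k}$ by at most $\sqrt{\eta/\lambda_1}$.

Nazarov's inequality (Chernozhukov et al., 2017, Lemma A.1) states that moving the upper bounds on $m\ge2$ jointly Gaussian standard normal variables by at most $t$ changes the probability by at most $Kt\sqrt{\log m}$. The change here is thus at most $K\sqrt{\eta\log n/\lambda_1}$, which tends to zero. ∎

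### A.6 Proof of Theorem 2.2

*Part (a), $p\le4$.* Let $\phi$ be a unit vector. Let $\varepsilon_0=\pm n^{1/p}\phi$ with probability $1/(2n)$ each, and $\varepsilon_0=0$ otherwise. With probability at least $1-1/e$, some $\varepsilon_i$ with $1\le i\le n$ is nonzero. Outside an event of probability at most $2ne^{-n/8}$, all $n$ unit increments of $W$ have norm at most $n^{1/p}/2$. When both events occur, $\mathcal R_n(W,U)\ge n^{1/p}/4$.

Moreover, $\mathbb P(T_n=0)\ge1/4$, while $T^{1/2}=n^{1/p-1/2}\sup_x|B_1(x)|$. This gives the claim on $T_n$.

*Part (a), $p>4$.* Let $d=\lfloor\sqrt{n/2}\rfloor$, $m=2d^2$ and $\gamma=10^{-5}$. Let $\varepsilon_0$ be uniform on $\{\pm\phi_1,\dots,\pm\phi_d\}$, with orthonormal $\phi_j$. Take $2d$ consecutive blocks of length $d$. Let $A$ and $G$ be the $d\times2d$ matrices whose columns are the block increments of $S$ and $W$.

The entries of $G$ are iid standard normal. The entries of $A$ are integers whose absolute values sum to at most $m$. Hence $A$ takes at most $2^m\binom{2m}m\le8^m$ values. In the Frobenius norm, $\mathbb E\|A\|_{\rm F}^2=m$, so $\|A\|_{\rm F}\le2\sqrt m$ with probability at least $3/4$.

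Suppose that this bound holds and that $\mathcal R_n(W,U)\le\gamma\sqrt d$. The compression $R$ of $U^{-1}$ to the span of the $\phi_j$ is a contraction, and
$$\|G-RA\|_{\rm F}\le2\gamma\sqrt m .$$
The $d\times d$ contractions have a $\gamma$-net in operator norm with at most $(3/\gamma)^{d^2}$ points. So $G$ lies within $4\gamma\sqrt m$ of a deterministic set with at most $8^m(3/\gamma)^{d^2}$ points.

A ball of radius $t\sqrt m$ in $\mathbb R^m$ has standard Gaussian measure at most $(\sqrt e\,t)^m$. The probability of the last event is therefore at most
$$8^m(3/\gamma)^{d^2}(4\sqrt e\,\gamma)^m=(3072\,e\,\gamma)^{d^2}\le10^{-d^2}.\tag{A.12}$$
Hence $\mathcal R_n(W,U)>\gamma\sqrt d$ with probability at least $1/2$.

*Part (b).* Put $a_j=1/(j+1)!$ and $\varepsilon_0=\sum_{j\ge1}a_j\zeta^{(j)}$. The $\zeta^{(j)}$ are independent and lie in mutually orthogonal subspaces, and $\zeta^{(j)}$ has the law just used with $d=d_j$. The dimensions $d_j$ are chosen recursively, each as large as required below.

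Take $n=2d_j^2$, write $d=d_j$ and $d'=\sum_{i<j}d_i$, and divide all vectors by $a_j$. Split the block increments of $S$ into the parts $A^-$, $A$ and $A^+$ belonging to indices below, equal to and above $j$. Let $G$ hold the block increments of $W$ in the $j$th subspace. If $\mathcal R_n(W,U)\le\gamma a_j\sqrt d$ in the original scale, then
$$\|G-R^-A^--RA-R^+A^+\|_{\rm F}\le2\gamma\sqrt m$$
for some contractions $R^-$, $R$ and $R^+$.

By Markov's inequality, $\|A^+\|_{\rm F}\le\gamma\sqrt m$ and $\|A^-\|_{\rm F}\le j\sqrt m/a_j$ with probability tending to one as $j\to\infty$. The matrix $A^-$ takes at most $(2d+1)^{2dd'}$ values. Using a net for $R^-$, the product $R^-A^-$ then lies within $\gamma\sqrt m$ of a deterministic set of size at most
$$(2d+1)^{2dd'}\big(3j/(\gamma a_j)\big)^{dd'}\le2^{d^2},$$
provided $d_j$ is large enough.

The count (A.12) now applies with radius $6\gamma\sqrt m$ and an extra factor $2^{d^2}$. It gives $(13824\,e\,\gamma)^{d^2}$, which tends to zero. Choosing $d_j$ so large that also $\eta_nn^{1/4}\le\gamma a_j\sqrt{d_j}$ proves (2.3).

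Finally take $n=d_j$. In the $j$th subspace, $S_n/a_j$ lies in $\mathbb Z^n$ and $W(n)/a_j$ is standard normal. By the law of large numbers, the distance of the latter from $\mathbb Z^n$ is at least $c_1\sqrt n$ with probability tending to one, for an absolute $c_1>0$. Choosing $d_j$ so that also $\eta_{d_j}\le c_1a_j$ proves (2.4). ∎
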